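# Sinkhorn's algorithm for reversible Markov semigroups is as fast as the Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction rates which Hilbert's projective metric provides for Sinkhorn's algorithm are exponentially small in the range of the cost function. We show that, whenever the kernel belongs to a reversible Markov semigroup, Sinkhorn's algorithm contracts at least at the rate of a Metropolis chain with short steps for one of the two marginals, up to an absolute constant. On finite spaces this holds for every second marginal and every initialization, and the exponential dependence on the projective diameter in Birkhoff's theorem becomes linear. We prove a version for general spaces in which no transition density needs to exist. As an application, a logarithmic Sobolev inequality for the reference process yields a dimension-free contraction rate which is quadratic in the time horizon, up to a logarithm, without any curvature, convexity or smoothness. Examples show that these rates are optimal up to logarithmic factors.

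## 1 Introduction

The classical explanation for the exponential convergence of Sinkhorn's algorithm is Birkhoff's contraction theorem for Hilbert's projective metric [5, 7, 14]. Eckstein [12] extended this approach to kernels which are not bounded away from zero, by expressing positivity through test functions. Its attraction is that it requires no smoothness. Its weakness, as [12] points out, lies in the constants: the guaranteed improvement per step vanishes exponentially fast as the regularization decreases. Much better constants are known when the cost can be differentiated and has suitable curvature [8, 9].

This paper shows that reversibility can take the place of smoothness. For kernels generated by an arbitrary reversible Markov process, we reduce the convergence of Sinkhorn's algorithm to the mixing of a Metropolis chain. This chain involves only one marginal and does not depend on the unknown solution.

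### 1.1 Setting and summary of the main results

Let $(X_t)_{t\ge0}$ be a stationary reversible Markov process on a Polish space $\mathcal X$. Denote by $m$ its invariant probability measure, by $(P_t)$ its semigroup, and by $R_t$ the law of $(X_0,X_t)$. Fix $T>0$ and probability measures $\mu=\rho_\mu m$ and $\nu=\rho_\nu m$, where $\rho_\mu>0$. The Schrödinger problem (cf. [22]) is
$$\inf_{\pi\in\Pi(\mu,\nu)}H(\pi\,|\,R_T),\tag{SP}$$
where $\Pi(\mu,\nu)$ is the set of couplings and $H$ is the relative entropy. The horizon $T$ plays the role of the regularization parameter.

Sinkhorn's algorithm starts from a function $f_0>0$ with $P_Tf_0<\infty$ $\nu$-a.e. and sets, for $n\geq1$,
$$g_n:=\frac{\rho_\nu}{P_Tf_{n-1}},\qquad f_n:=\frac{\rho_\mu}{P_Tg_n},\qquad \pi_n:=(f_n\otimes g_n)R_T .$$
The intermediate coupling $(f_{n-1}\otimes g_n)R_T$ has second marginal $\nu$. We call its first marginal $\mu_n$ and measure the error by
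$$\chi_n:=\int\Big(\frac{d\mu_n}{d\mu}-1\Big)^2d\mu .$$
Exponential decay of $\chi_n$ implies exponential convergence of $\pi_n$ to the solution of (SP), see Lemma 5.2.

The Metropolis chain for $\mu$ with proposal $P_s$ has Dirichlet form and spectral gap
$$\mathcal E_s^\mu(h):=\frac12\int(h(x)-h(z))^2\min\{\rho_\mu(x),\rho_\mu(z)\}\,R_s(dx,dz),\qquad \lambda_s(\mu):=\inf_h\frac{\mathcal E^\mu_s(h)}{\operatorname{Var}_\mu(h)} .$$
We write $M:=\log(\operatorname{ess\,sup}\rho_\mu/\operatorname{ess\,inf}\rho_\mu)\in[0,\infty]$ for the distance between $\mu$ and $m$ in Hilbert's metric.

Suppose first that $\mathcal X$ is finite, with at least two points, and that the process is irreducible. The kernel $K_T:=dR_T/d(m\otimes m)$ has projective diameter
$$\Delta:=\max_{x,x',y,y'}\log\frac{K_T(x,y)K_T(x',y')}{K_T(x,y')K_T(x',y)},$$
and Birkhoff's theorem guarantees an improvement of order $e^{-\Delta/2}$ per step. Let $m_*$ and $\mu_*$ be the smallest point masses of $m$ and $\mu$, and set
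$$\Lambda:=2\Delta+\log\frac{2}{m_*\mu_*}.$$

**Theorem 1.1.** *In this finite setting, for every $\nu$, every $f_0$ and every $0<s\le T/\Lambda$,*
$$\chi_{n+1}\le\Big(1-\frac{\lambda_s(\mu)}8\Big)\chi_n\qquad\text{for all }n\ge1.$$
*If the reference process has spectral gap $\lambda$, then $s$ can be chosen such that*
$$\frac{\lambda_s(\mu)}{8}\ge\frac{e^{-M}\min\{\lambda T,1\}^2}{160\,\big(M+\log^2(2/m_*)\big)}.\tag{1}$$

*Proof.* Combine Theorem 4.2, Corollary 4.3 and Lemma 5.1. ∎

If the total jump rate at each state is at most $\bar q$, then counting paths with one jump gives $\lambda_s(\mu)\ge se^{-\bar qs}\lambda(\mu)$. Here $\lambda(\mu)$ is the gap of the continuous-time Metropolis chain built from the jump rates. Since $\chi_1\le1/\mu_*$, the error is below $\delta$ after
$$O\Big(\frac{\bar q+\Lambda/T}{\lambda(\mu)}\,\log\frac1{\mu_*\delta}\Big)$$
iterations. Thus rapid mixing for one marginal implies rapid convergence for every choice of the other.

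On general spaces, $\Delta$ is typically infinite and $K_T$ may not exist. Instead we assume that, for some $p\in(0,1]$ and $D,L\in[0,\infty)$,
$$\int a\,P_Tb\,dm\ge e^{-D}\|a\|_p\|b\|_p\quad\text{for all }a,b\ge0,\tag{2}$$
$$\int\rho_\mu^2\,dm\le e^L\quad\text{and}\quad\int\rho_\nu^2\,dm\le e^L,\tag{3}$$
where $\|a\|_p:=(\int |a|^p\,dm)^{1/p}$. For $p=1$, condition (2) is Birkhoff's lower bound on the kernel. By the reverse Hölder inequality, it holds for some $p<1$ as soon as $K_T$ exists and has a finite negative moment. The spectral gap is replaced by an escape condition, in which smaller sets must be left using shorter steps.

**Theorem 1.2.** *Assume (2) and (3), and let $\theta\in(0,1]$. Suppose that for every $u\ge\log2$ and every measurable $h:\mathcal X\to[0,1]$ with $\mu(h\ne0)\le e^{-u}$,*
$$\mathcal E_s^\mu(h)\ge\theta\int h^2d\mu\quad\text{for some}\quad 0<s\le\frac{T}{D+100\,(u+L+\log(1/\theta))/p}.\tag{4}$$
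*Then $\chi_{n+1}\le(1-10^{-5}\theta)\chi_n$ for every $f_0$ and all $n\ge1$.*

*Proof.* Combine Theorem 4.5 and Lemma 5.1. ∎

Our main application concerns processes satisfying a logarithmic Sobolev inequality. With $\mathcal E$ the Dirichlet form of $(P_t)$, this means that for some $\alpha>0$ and all $h$ in the domain of $\mathcal E$,
$$\alpha\operatorname{Ent}_m(h^2)\le2\,\mathcal E(h,h).\tag{LSI}$$

**Theorem 1.3.** *Assume (LSI), $M<\infty$ and $\int\rho_\nu^2\,dm\le e^L$. Let $\tau:=\min\{\alpha T,1\}$ and*
$$\gamma:=\frac{c\,e^{-2M}\,\tau^2}{L+\log(e/\tau)},$$
*where $c>0$ is a sufficiently small absolute constant. Then $\chi_{n+1}\le(1-\gamma)\chi_n$ for every $f_0$ and all $n\geq 1$. Problem (SP) has a unique solution $\pi^*$, it is of the form $(f^*\otimes g^*)R_T$, and for $f_0\equiv1$,*
$$\|\pi_n-\pi^*\|_{TV}\le4\gamma^{-1}e^{(M+L)/2}(1-\gamma)^{(n-1)/2}.$$

*Proof.* Combine Theorem 1.2, Lemma 5.2 and Proposition 5.3. ∎

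The process enters only through $\alpha$. The theorem therefore applies equally to random walks on graphs, Glauber dynamics and diffusions with rough non-convex potentials.

For the Ornstein–Uhlenbeck process on $\mathbb R^d$ we have $\alpha=1$, and (SP) is entropic optimal transport with cost $|x-y|^2/2$ and parameter $\varepsilon=2\sinh T$. This gives a dimension-free rate, for every $\varepsilon>0$, for a class of marginals with Gaussian tails and merely measurable densities. Such tails are excluded for quadratic cost in [12].

The last result shows that Theorems 1.1 and 1.3 cannot be improved much.

**Theorem 1.4.** *There is an absolute constant $C$ such that the following hold, with $\mu=m$.*

1. *There is a process satisfying (LSI) with $\alpha=1/4$ such that, for all $T\le1$, $L\ge C$ and $n\ge1$, there exist $\nu$ with $\int\rho_\nu^2\,dm\le e^L$ and $f_0$ with $0<\chi_1<\infty$ and*
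$$\chi_{n+1}\ge\tfrac12e^{-CnT^2/L}\chi_1.$$
2. *For $T=1$ and every integer $N\ge C$ there is a finite chain with $\lambda\ge1/6$ and $\Lambda\le CN\log N$ such that, for all $n\ge1$, there exist $\nu$ with $\int\rho_\nu^2\,dm\le C$ and $f_0$ with $\chi_1>0$ and*
$$\chi_{n+1}\ge\tfrac12e^{-Cn/N}\chi_1.$$

*Proof.* Apply Lemma 5.4 to Examples 5.5 and 5.6. ∎

By the first part, the order $\tau^2/L$ in Theorem 1.3 is exact when $M=0$ and $L\ge\max\{C,\log(1/\tau)\}$. By the second, the dependence on $\Lambda$ in Theorem 1.1 is optimal up to a logarithm, and (LSI) cannot be replaced by a spectral gap in Theorem 1.3. These lower bounds concern the worst initialization. We do not know whether the term $\log(e/\tau)$ is necessary.

Section 2 collects notation and standard facts. Section 3 compares a semigroup at two times, and Section 4 turns this comparison into contraction estimates. Section 5 applies them to Sinkhorn's algorithm and gives the examples.

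### 1.2 Related literature

Hilbert's metric was applied to Sinkhorn's algorithm in [14] for matrices, in [7] for the Schrödinger problem, and in [12] for unbounded costs. Condition (2) follows the idea of [12] to test positivity against functions. Our results do not contain those of [12], which allow arbitrary measurable costs and disconnected marginals. In that generality, exponentially small rates occur already for $2\times2$ matrices.

The closest quantitative results are those of Chizat, Delalande and Vaškevičius [9] and of Chiarini, Conforti, Greco and Tamanini [8], the latter building on [10]. They obtain constants which are polynomial in the regularization on Euclidean spaces and manifolds, using bounds on derivatives of the cost and the potentials. Under convexity assumptions they reach the order $\varepsilon$, which is better than what Theorem 1.3 gives in those cases. Diffusions on the torus are treated in [17] and regime-switching diffusions in [13]. Lyapunov methods are developed in [1], which also uses the Markov chain representation recalled in Lemma 5.1. We are not aware of earlier polynomial constants for general reversible processes, or of a comparison with the Metropolis algorithm.

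For matrices, Knight [20] identified the asymptotic rate through the spectrum of the optimally scaled matrix. Global spectral bounds are given in [19, 21, 24]. These depend on the solution, through its spectral gap or the size of its scaling factors, or they require a nearly balanced or dense input. Theorem 1.1 is restricted to heat kernels, but depends only on the kernel and one marginal.

Proposition 3.1 is a counterpart, in the opposite direction, of an inequality of Sağlam [25] for powers of symmetric matrices, whose proof also rests on entropies of forward and backward walks. For diffusions it is closely related to the time derivative of the entropic cost studied by Conforti and Tamanini [11]. We prove it in the generality needed here and claim no priority for it. Reverse hypercontractivity is due to Borell [6], and was derived from logarithmic Sobolev inequalities by Mossel, Oleszkiewicz and Sen [23]. Condition (4) is a variant of the spectral profile [16], and the dyadic slicing in Theorem 4.5 is Maz'ya's technique (cf. [3]).

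## 2 Setting and notation

The semigroup $(P_t)$ is assumed to be strongly continuous on $L^2(m)$. It acts on all non-negative measurable functions, with the convention $0\cdot\infty=0$. Norms $\|\cdot\|_p$ and the product $\langle\cdot,\cdot\rangle$ refer to $m$, and $(a\otimes b)R_t$ denotes the measure $a(x)b(y)R_t(dx,dy)$. The norm $\|\cdot\|_{TV}$ is the total mass of the variation. The letters $c,C$ denote positive absolute constants which may change from line to line. Under a coupling $\pi$, the two coordinates are called $X$ and $Y$.

Conditions (2) and (3) hold automatically in the finite setting, for suitable constants. Condition (2) implies that $P_Tb>0$ a.e. whenever $b\ge0$ is nonzero.

Note that $\mathcal E_s^m(h)=\langle h,h-P_sh\rangle$. If $M<\infty$ and $\rho_-,\rho_+$ are the essential infimum and supremum of $\rho_\mu$, then $e^{-M}\le\rho_-\le1\le\rho_+\le e^M$ and
$$\mathcal E_s^\mu(h)\ge\rho_-\mathcal E_s^m(h),\qquad \int h^2d\mu\le\rho_+\|h\|_2^2,\qquad\operatorname{Var}_\mu(h)\le\rho_+\operatorname{Var}_m(h).\tag{5}$$

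### 2.1 Logarithmic Sobolev inequalities

We use three classical facts about symmetric Markov semigroups (see [2, 4, 18]):

- (LSI) implies that the spectral gap is at least $\alpha$.
- (LSI) implies Gross's inequality $\|P_th\|_2\le\|h\|_{1+e^{-2\alpha t}}$.
- Rothaus's inequality states that $\operatorname{Ent}_m(h^2)\le\operatorname{Ent}_m\big((h-\int h\,dm)^2\big)+2\operatorname{Var}_m(h)$.

**Lemma 2.1.** *Assume (LSI). For $s>0$ and $h\in L^2(m)$,*
$$\mathcal E^m_s(h)\ge(1-e^{-\alpha s})\operatorname{Var}_m(h),\qquad \mathcal E_s^m(h)\ge\big(1-m(h\ne0)^{\tanh(\alpha s/2)}\big)\|h\|_2^2.\tag{6}$$
*Moreover, (2) holds with $D=0$ and $p=\tau/2$.*

*Proof.* The first inequality is the spectral gap. The second follows from Gross's and Hölder's inequalities, which give
$$\langle h,P_sh\rangle=\|P_{s/2}h\|_2^2\le\|h\|_{1+e^{-\alpha s}}^2\le m(h\neq0)^{\tanh(\alpha s/2)}\|h\|_2^2.$$

For (2), we may assume by approximation that $a,b$ are bounded and bounded away from zero. Let $a_t:=P_ta$ and $q=q(t):=1-e^{\alpha(2t-T)}$, so that $q'=-2\alpha(1-q)$. For $0<t<T/2$,
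$$\Big(\int a_t^q\,dm\Big)\frac d{dt}\log\|a_t\|_q=\frac{q'}{q^2}\operatorname{Ent}_m(a_t^q)-\mathcal E(a_t^{q-1},a_t).$$
The Cauchy–Schwarz inequality applied to $\int_\zeta^\xi v^{q/2-1}dv$ gives, for $\xi,\zeta>0$,
$$(\xi-\zeta)(\zeta^{q-1}-\xi^{q-1})\ge\frac{4(1-q)}{q^2}(\xi^{q/2}-\zeta^{q/2})^2.$$
Hence
$$-\mathcal E(a_t^{q-1},a_t)\ge\frac{4(1-q)}{q^2}\,\mathcal E(a_t^{q/2},a_t^{q/2})\ge\frac{2\alpha(1-q)}{q^2}\operatorname{Ent}_m(a_t^q),$$
and $\|a_t\|_{q(t)}$ is non-decreasing. Letting $t\uparrow T/2$ and using $q(0)\ge\tau/2$, we get $\exp\int\log P_{T/2}a\,dm\ge\|a\|_{\tau/2}$. The same holds for $b$. Jensen's inequality applied to $\langle a,P_Tb\rangle=\int P_{T/2}a\,P_{T/2}b\,dm$ now gives (2). ∎

## 3 Comparing a semigroup at two times

This section proves the inequality which replaces regularity of the kernel. We first explain informally how it will be used.

### 3.1 Motivation

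Let $\pi=(f\otimes g)R_T$ be the current iterate. The progress of one Sinkhorn step is at least $\int(h(x)-k(y))^2d\pi$, where $h$ is the current marginal error and $k$ its conditional expectation. We want to bound this quantity from below by $\mathcal E_s^\mu(h)$.

Suppose we keep $f$ and $g$ but extend the horizon to $T+s$. The extra time can be spent on a Metropolis move from $x$ to $z$, after which we follow $\pi$ from $z$. Such a path carries the additional weight $f(x)/f(z)$, about which we know nothing. By reversibility, however, we may traverse each move in the direction in which this weight is at least one. The desired bound thus holds if the horizon $T+s$ is also allowed.

It remains to return from $T+s$ to $T$. For Brownian motion, a small kernel value $e^{-\Lambda}=e^{-|x-y|^2/2T}$ grows by the factor $e^{\Lambda s/(T+s)}$ when $T$ is replaced by $T+s$. This factor is bounded if $s\le T/\Lambda$. The next proposition shows that no reversible process behaves worse.

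### 3.2 The comparison inequality

**Proposition 3.1.** *For non-negative $a,b\in L^2(m)$ and $0<T\le t$,*
$$\langle a,P_tb\rangle\le\langle a,P_Tb\rangle^{T/t}\,\big(\|a\|_2\|b\|_2\big)^{1-T/t}.$$

*Proof.* By continuity and homogeneity, we may assume that $a,b$ are bounded, bounded away from zero, and satisfy $\|a\|_2=\|b\|_2=1$. By the spectral theorem, the symmetric Markov semigroups with generators $(P_\delta-I)/\delta$ converge strongly to $(P_t)$ as $\delta\downarrow0$. We may therefore also assume that the generator $\mathcal L$ is bounded on $L^\infty(m)$ and satisfies
$$\langle\varphi,\mathcal L\psi\rangle=\int\varphi(x)(\psi(y)-\psi(x))\,J(dx,dy)$$
for a finite symmetric measure $J$. This justifies all derivatives below.

Let $Z(t):=\langle a,P_tb\rangle$ and fix $t>0$. For $0\le s\le t$ set $a_s:=P_sa$, $b_s:=P_{t-s}b$ and
$$\Phi(s):=\int a_sb_s\log\frac{b_s}{a_s}\,dm .$$
For each such $s$ we have $Z(t)=\langle a_s,b_s\rangle$ and $Z'(t)=\langle a_s,\mathcal Lb_s\rangle$. Write $U:=b_s(x)a_s(y)$ and $W:=a_s(x)b_s(y)$. By symmetry of $J$,
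$$\begin{aligned}\Phi'(s)&=\int(b_s\mathcal La_s-a_s\mathcal Lb_s)\log\frac{b_s}{a_s}\,dm-2Z'(t)\\&=\frac12\int(U-W)\log\frac UW\,dJ-2Z'(t).\end{aligned}$$
Since $a_s(x)b_s(x)+a_s(y)b_s(y)\ge2\sqrt{UW}$, we also have
$$2Z'(t)=\int\big(U+W-a_s(x)b_s(x)-a_s(y)b_s(y)\big)dJ\le\int(\sqrt U-\sqrt W)^2dJ .$$
The inequality $(U-W)\log(U/W)\ge4(\sqrt U-\sqrt W)^2$ now yields $\Phi'(s)\ge2Z'(t)$.

On the other hand, Jensen's inequality for the probability density $b\,P_ta/Z(t)$ gives
$$\Phi(t)=\int b\,P_ta\,\log\frac b{P_ta}\,dm\le Z(t)\log\frac1{Z(t)},$$
and the same bound holds for $-\Phi(0)$. Integrating over $s$, we obtain $tZ'(t)\le Z(t)\log(1/Z(t))$. This says that $t\log Z(t)$ is non-increasing, which is the claim. ∎

A squared difference is a mixture of products of non-negative functions. This leads to the form in which we use the proposition.

**Corollary 3.2.** *Let $a,b\in L^2(m)$ be non-negative and let $h,k:\mathcal X\to[0,1]$ be measurable. Set $\mathcal V(t):=\int(h(x)-k(y))^2a(x)b(y)\,dR_t$. For $s>0$ and $\eta:=s/(T+s)$,*
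$$\mathcal V(T+s)\le\mathcal V(T)^{1-\eta}\big(\|a\|_2\|b\|_2\big)^\eta .$$

*Proof.* For $0<\xi<\zeta<1$ put
$$a_1:=a\mathbf 1_{\{h>\zeta\}},\quad b_1:=b\mathbf 1_{\{k<\xi\}},\quad a_2:=a\mathbf 1_{\{h<\xi\}},\quad b_2:=b\mathbf 1_{\{k>\zeta\}}.$$
Then
$$\mathcal V(t)=\iint_{0<\xi<\zeta<1}\ \sum_{i=1}^2\langle a_i,P_tb_i\rangle\ 2\,d\xi\,d\zeta ,$$
where $2\,d\xi\,d\zeta$ is a probability measure on the triangle. Since $a_1a_2=b_1b_2=0$, the Cauchy–Schwarz inequality gives $\sum_i\|a_i\|_2\|b_i\|_2\le\|a\|_2\|b\|_2$. Apply Proposition 3.1 to each term, and then Hölder's inequality in $(i,\xi,\zeta)$. ∎

## 4 Contractivity of conditional expectations

Throughout this section, $f>0$ and $g\ge0$ are finite measurable functions with $fP_Tg=\rho_\mu$. Thus $\pi:=(f\otimes g)R_T$ is a probability measure with first marginal $\mu$. We bound from below the variance lost by conditioning on $Y$ under $\pi$. Conditional expectations given $Y$ are defined $m$-a.e. on $\{g>0\}$, and their values elsewhere play no role.

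The first lemma carries out the construction described in Section 3.1.

**Lemma 4.1.** *For $s>0$ there is a measure $\omega\le(f\otimes g)R_{T+s}$, with first marginal at most $\mu$, such that for all bounded measurable $h,k$,*
$$\mathcal E_s^\mu(h)\le2\int(h(x)-k(y))^2\,d\pi+2\int(h(x)-k(y))^2\,d\omega .$$

*Proof.* Let $\Theta(dx,dz,dy)$ be the measure whose density with respect to the law of $(X_0,X_s,X_{s+T})$ is
$$\mathbf 1_{\{f(z)\le f(x)\}}\,\frac{\min\{\rho_\mu(x),\rho_\mu(z)\}}{\rho_\mu(z)}\,f(z)g(y),$$
and let $\omega$ be its $(x,y)$-marginal. The density is at most $f(x)g(y)$, so $\omega\le(f\otimes g)R_{T+s}$. It is also at most $f(z)g(y)$, so the $(z,y)$-marginal is at most $\pi$.

By the Markov property and $fP_Tg=\rho_\mu$, the $(x,z)$-marginal equals
$$\mathbf 1_{\{f(z)\le f(x)\}}\min\{\rho_\mu(x),\rho_\mu(z)\}\,R_s(dx,dz).$$
Its first marginal is at most $\mu$. Since $R_s$ is symmetric, we also get $\mathcal E_s^\mu(h)\le\int(h(x)-h(z))^2d\Theta$. It remains to use $(h(x)-h(z))^2\le2(h(x)-k(y))^2+2(h(z)-k(y))^2$. ∎

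**Theorem 4.2.** *In the setting of Theorem 1.1, let $0<s\le T/\Lambda$. For every $r:\mathcal X\to\mathbb R$ and $k(Y):=E_\pi[r(X)\,|\,Y]$,*
$$\int(r(x)-k(y))^2d\pi\ge\frac{\lambda_s(\mu)}8\operatorname{Var}_\mu(r).$$

*Proof.* Denote the left-hand side by $\mathcal V$. We may assume that $r$ is not constant. After an affine change, $r$ and $k$ take values in $[0,1]$, and $r(x_0)=0$, $r(x_1)=1$ for some $x_0,x_1$.

By the definition of $\Delta$, the conditional laws satisfy $\pi(y\,|\,x_1)\ge e^{-\Delta}\pi(y\,|\,x_0)$. Therefore
$$\mathcal V\ge\mu_*e^{-\Delta}\sum_y\pi(y\,|\,x_0)\big(k(y)^2+(1-k(y))^2\big)\ge\tfrac12\mu_*e^{-\Delta}.$$
Integrating $K_T(x,y)K_T(x',y')\ge e^{-\Delta}K_T(x,y')K_T(x',y)$ over $x'$ and $y'$ shows that $K_T\ge e^{-\Delta}$. As $\pi$ has mass one, $\|f\|_1\|g\|_1\le e^\Delta$, and so
$$\|f\|_2\|g\|_2\le e^\Delta/m_*\le e^\Lambda\,\mathcal V .$$
Since $\eta=s/(T+s)\le1/\Lambda$, Lemma 4.1 and Corollary 3.2 give
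$$\mathcal E_s^\mu(r)\le2\mathcal V+2\mathcal V^{1-\eta}(e^\Lambda\mathcal V)^\eta\le(2+2e)\mathcal V\le8\mathcal V.\qquad∎$$

Proposition 3.1 also bounds the projective diameter in terms of the spectral gap.

**Corollary 4.3.** *In the setting of Theorem 1.1, inequality (1) holds for some $0<s\le T/\Lambda$.*

*Proof.* Let $\ell:=\log(2/m_*)\geq1$, $\sigma:=\min\{\lambda T,1\}$ and $t:=\max\{T,\ell/\lambda\}$. Then $t/T\le\ell/\sigma$ and $|K_t-1|\le e^{-\lambda t}/m_*\le1/2$. Proposition 3.1, applied to the normalized indicators of $\{x\}$ and $\{y\}$, gives
$$K_T(x,y)\ge\sqrt{m(x)m(y)}\,K_T(x,y)\ge(m_*/2)^{t/T}\ge e^{-\ell^2/\sigma}.$$
Together with $K_T\le e^\ell$, this yields $\Delta\le4\ell^2/\sigma$. Since $\mu_*\ge e^{-M}m_*$, we get $\Lambda\le10(\ell^2+M)/\sigma$.

Hence $s:=\sigma^2/(10\lambda(\ell^2+M))$ is at most $T/\Lambda$. By (5), $\lambda_s(\mu)\ge e^{-M}(1-e^{-\lambda s})\ge e^{-M}\lambda s/2$. ∎

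We turn to general spaces, where $f$ and $g$ need not be square-integrable and must be truncated. The difficulty is that the second marginal of $\pi$ is not $\nu$, and it may give much more mass than $\nu$ to the region where $g$ is large. We overcome this by using only functions of the marginal error which ignore its small values.

For the rest of the section, assume (2) and (3). Let $r\in L^2(\mu)$ be non-negative and such that $r(x)\pi(dx,dy)$ has second marginal $\nu$. With $k(Y):=E_\pi[r(X)\,|\,Y]$, this means that
$$\int_{\mathcal X\times B}r(x)\,d\pi=\int_{\mathcal X\times B}k(y)\,d\pi=\nu(B)\qquad\text{for all measurable }B.\tag{7}$$

**Lemma 4.4.** *Let $\Psi:[0,\infty)\to[0,1]$ be measurable and constant on $[0,1/2]$. For $w\ge2L+16$ and $0<s\le T/(D+w/p)$,*
$$\mathcal E_s^\mu(\Psi\circ r)\le43\int\big(\Psi(r(x))-\Psi(k(y))\big)^2d\pi+66\,e^{-w/8}.$$

*Proof.* Write $F(x,y):=(\Psi(r(x))-\Psi(k(y)))^2$ and $\mathcal V:=\int F\,d\pi$. By (2), $\|f\|_p\|g\|_p\le e^D$. Multiplying $f$ and dividing $g$ by the same constant, we may assume that $\|f\|_p=1$ and $\|g\|_p\le e^D$. Define
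$$A:=\{f\le e^{w/p}\},\qquad B_0:=\{g\le e^{D+w/p}\},$$
$$B_j:=\{e^{D+jw/p}<g\le e^{D+(j+1)w/p}\}\quad\text{for } j\ge1.$$
Markov's inequality gives $m(A^{\mathsf c})\le e^{-w}$ and $m(B_j)\le e^{-jw}$. By (3) and the Cauchy–Schwarz inequality,
$$\mu(A^{\mathsf c})\le e^{(L-w)/2}\le e^{-w/4},\qquad\nu(B_j)\le e^{(L-jw)/2}.$$

Let $\mathcal V_j:=\int_{A\times B_j}F\,d\pi$. The function $F$ is at most one, and it vanishes if both $r(x)$ and $k(y)$ are at most $1/2$. Hence $F(x,y)\le2(r(x)+k(y))$, and (7) gives
$$\mathcal V_j\le4\nu(B_j)\le e^{-jw/4}\qquad\text{for }j\ge1.$$

Let $\omega$ be the measure from Lemma 4.1 and $\eta:=s/(T+s)$. Then $\eta\le1/(D+w/p)\le1/w\le1/2$. Since $\|f\mathbf 1_A\|_2\|g\mathbf 1_{B_j}\|_2\le e^{D+(j+2)w/p}$, Corollary 3.2 yields
$$\int_{A\times B_j}F\,d\omega\le e^{j+2}\,\mathcal V_j^{1-\eta}\qquad\text{for }j\ge0.$$
Distinguishing whether or not $\mathcal V_0\ge e^{-w}$, we find $\mathcal V_0^{1-\eta}\le e\mathcal V+e^{-w/2}$. The set $A^{\mathsf c}\times\mathcal X$ has $\omega$-measure at most $\mu(A^{\mathsf c})$. Altogether, using $w\ge16$,
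$$\int F\,d\omega\le e^{-w/4}+e^3\mathcal V+e^{2-w/2}+\sum_{j\ge1}e^{j+2-jw/8}\le e^3\mathcal V+33\,e^{-w/8}.$$
The claim follows from Lemma 4.1, because $2+2e^3\le43$. ∎

We remove the additive error by choosing $w$ and $s$ separately for each dyadic level of $r$.

**Theorem 4.5.** *Under the assumptions of Theorem 1.2, for $r$ and $k$ as in (7),*
$$\int(r(x)-k(y))^2d\pi\ge10^{-5}\,\theta\operatorname{Var}_\mu(r).$$

*Proof.* Write $\bar t:=\max\{t,1/2\}$. By (7) we have $\int r\,d\mu=1$, so $\kappa:=\int\bar r\,d\mu\ge1$. This implies $|r-\kappa|\le2|\bar r-\kappa|$ pointwise. If $b$ is a median of $\bar r$ under $\mu$, it follows that
$$\operatorname{Var}_\mu(r)\le4\operatorname{Var}_\mu(\bar r)\le4\int(\bar r-b)^2d\mu.\tag{8}$$
For $i\in\mathbb Z$ define
$$\Psi_i^\pm(t):=\min\big\{1,\ (\pm2^{-i}(\bar t-b)-1)_+\big\}.$$
These functions are constant on $[0,1/2]$ and satisfy $\sum_{i,\pm}2^i|\Psi_i^\pm(t)-\Psi_i^\pm(t')|=|\bar t-\bar t'|\le|t-t'|$. Thus, with $\mathcal V_i^\pm:=\int(\Psi_i^\pm(r(x))-\Psi_i^\pm(k(y)))^2d\pi$,
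$$\sum_{i,\pm}4^i\,\mathcal V_i^\pm\le\int(r(x)-k(y))^2d\pi.\tag{9}$$

Fix a sign, and let $z:=(\pm(\bar r-b))_+$ and $a_i:=\mu(z\ge2^i)\le1/2$. The sum $S:=\sum_i4^ia_i$ lies between $\frac13\int z^2d\mu$ and $\frac43\int z^2d\mu<\infty$. Call $i$ *good* if $a_{i+1}\ge a_i/8>0$. We have $\sum_i4^ia_{i+1}=S/4$, and the indices which are not good contribute at most $S/8$ to this sum. Therefore
$$\sum_{i\text{ good}}4^ia_i\ge\frac S8\ge\frac1{24}\int z^2d\mu.\tag{10}$$

Let $i$ be good, $h:=\Psi_i^\pm\circ r$ and $u:=\log(1/a_i)\ge\log2$. Then $\mu(h\ne0)\le e^{-u}$ and $\int h^2d\mu\ge a_{i+1}\ge a_i/8$. Put $w:=100(u+L+\log(1/\theta))$. Because $u\ge\log2$, we have $w\ge2L+16$ and $66e^{-w/8}\le\theta a_i/16$. Condition (4) and Lemma 4.4 now give, for some $s\le T/(D+w/p)$,
$$\frac{\theta a_i}8\le\mathcal E_s^\mu(h)\le43\,\mathcal V_i^\pm+\frac{\theta a_i}{16}.$$
Hence $\mathcal V_i^\pm\ge\theta a_i/688$. Summing over good indices and both signs, (8), (9) and (10) yield the claim, as $688\cdot24\cdot4\le10^5$. ∎

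## 5 Sinkhorn's algorithm

We first connect Section 4 to the iteration, assuming (2) and (3). We then verify condition (4) under (LSI), and finally give the lower bounds.

The iteration is well defined. Indeed, suppose that $f_{n-1}>0$ and that $P_Tf_{n-1}<\infty$ on $\{\rho_\nu>0\}$. Then $g_n$ is positive exactly on this set, and $\langle f_{n-1},P_Tg_n\rangle=1$. Hence $0<P_Tg_n<\infty$ and $0<f_n<\infty$. Finally, $\langle P_Tf_n,g_n\rangle=1$ shows that $P_Tf_n<\infty$ on $\{\rho_\nu>0\}$.

Set
$$r_n:=\frac{f_{n-1}}{f_n}=\frac{d\mu_n}{d\mu},\qquad k_n:=\frac{g_{n+1}}{g_n}\ \text{ on }\{\rho_\nu>0\}.$$

**Lemma 5.1.** *Under $\pi_n$, we have $k_n(Y)=E[r_n(X)\,|\,Y]$ and $r_{n+1}(X)=E[k_n(Y)\,|\,X]$. The triple $(\pi_n,r_n,k_n)$ satisfies (7). If $\chi_n<\infty$, then*
$$\chi_{n+1}\le\chi_n-\int(r_n(x)-k_n(y))^2d\pi_n .$$

*Proof.* The two conditional expectations are $P_Tf_{n-1}/P_Tf_n=k_n$ and $P_Tg_{n+1}/P_Tg_n=r_{n+1}$. The measure $r_n(x)\pi_n=(f_{n-1}\otimes g_n)R_T$ has second marginal $\nu$, which gives (7). Finally, $\chi_n=\operatorname{Var}_\mu(r_n)$ and
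$$\chi_{n+1}\le\operatorname{Var}_{\pi_n}(k_n(Y))=\chi_n-\int(r_n(x)-k_n(y))^2d\pi_n.\qquad∎$$

**Lemma 5.2.** *Suppose that $\chi_1<\infty$ and that $\chi_{n+1}\le(1-\gamma)\chi_n$ for all $n$, where $\gamma\in(0,1)$. Then (SP) has a unique solution $\pi^*$, it is of the form $(f^*\otimes g^*)R_T$, and*
$$f_n\to f^*,\quad g_n\to g^*\quad m\text{-a.e.},\qquad\|\pi_n-\pi^*\|_{TV}\le4\gamma^{-1}\sqrt{\chi_n}.$$

*Proof.* The measure $(f_n\otimes g_{n+1})R_T$ equals both $k_n(y)\pi_n$ and $r_{n+1}(x)\pi_{n+1}$. It is therefore within distance $\sqrt{\chi_n}$ of both $\pi_n$ and $\pi_{n+1}$, and its second marginal is $\nu$. Summing a geometric series shows that $\pi_n$ converges to some $\pi^*\in\Pi(\mu,\nu)$ with the stated bound.

Since $r_n>0$ and $\sum_n|r_n-1|<\infty$ a.e., the functions $f_n$ converge a.e. to a finite positive limit $f^*$. The densities $f_n\otimes g_n$ have summable increments in $L^1(R_T)$, so they converge $R_T$-a.e. Hence $g_n$ converges $m$-a.e. to some $g^*$, and $\pi^*=(f^*\otimes g^*)R_T$.

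By (2), $f^*,g^*\in L^p(m)$. The positive parts of their logarithms thus lie in $L^2(m)$, and by (3) they are integrable under $\mu$ and $\nu$. The negative part of $\log(d\pi^*/dR_T)$ is $\pi^*$-integrable, so $\log f^*\in L^1(\mu)$ and $\log g^*\in L^1(\nu)$. Consequently, every $\pi\in\Pi(\mu,\nu)$ with $\pi\ll R_T$ satisfies $\pi\ll\pi^*$ and
$$H(\pi\,|\,R_T)=H(\pi\,|\,\pi^*)+\int\log f^*d\mu+\int\log g^*d\nu .$$
This identifies $\pi^*$ as the unique minimizer. ∎

On a finite space, $|r_n-1|\le\sqrt{\chi_n/\mu_*}$. There the convergence $f_n\to f^*$ therefore also holds in Hilbert's projective metric, at the same exponential rate.

**Proposition 5.3.** *Under the assumptions of Theorem 1.3, the assumptions of Theorem 1.2 hold with $D=0$, $p=\tau/2$, with $L+M$ in place of $L$, and with*
$$\theta=\frac{c_1e^{-2M}\tau^2}{L+\log(e/\tau)}$$
*for an absolute constant $c_1\in(0,1]$. If $f_0\equiv1$, then $\chi_1\le e^{M+L}$.*

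*Proof.* Condition (2) is part of Lemma 2.1, and (3) holds because $\rho_\mu\le e^M$.

Let $u\ge\log2$ and $\mu(h\ne0)\le e^{-u}$. We claim that
$$\mathcal E_s^\mu(h)\ge\frac{c\,e^{-M}}{1+M}\,\alpha su\int h^2d\mu\qquad\text{whenever }\alpha su\le1.\tag{11}$$
If $u\ge2M$, then $m(h\ne0)\le e^{M-u}\le e^{-u/2}$, and (11) follows from (5) and the second inequality in (6). If $u<2M$, it follows from (5) and the first inequality in (6), since $\mu(h\ne0)\le1/2$ implies $\operatorname{Var}_\mu(h)\ge\frac12\int h^2d\mu$.

Now put
$$\ell:=L+\log(e/\tau),\qquad v:=u+L+M+\log(1/\theta),\qquad s:=\frac{\tau^2}{200\,\alpha v}.$$
Since $\tau\le\alpha T$, this step size is admissible in (4), and $\alpha su\le1$. Furthermore,
$$v\le u+3\ell+3M+\log(1/c_1)\le C\,u\,\ell\,(1+M)\log(e/c_1).$$
Hence (11) gives
$$\mathcal E_s^\mu(h)\ge\frac{c\,e^{-M}\tau^2}{(1+M)^2\,\ell\,\log(e/c_1)}\int h^2d\mu,$$
with $c$ independent of $c_1$. As $(1+M)^2\le2e^M$ and $c_1\log(e/c_1)\to0$ for $c_1\downarrow0$, condition (4) holds when $c_1$ is small enough.

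Finally, for $f_0\equiv1$ we have $\mu_1=(P_T\rho_\nu)m$, and so $\chi_1\le\int(P_T\rho_\nu)^2/\rho_\mu\,dm\le e^{M+L}$. ∎

For the lower bounds, we show that a coupling with strongly correlated coordinates produces slow instances.

**Lemma 5.4.** *Let $\pi=(f\otimes g)R_T$ have marginals $\mu=m$ and $\nu^0$. Suppose that bounded functions $h\neq0$ and $k$ satisfy $\int h\,dm=0$ and*
$$\int(h(x)-k(y))^2d\pi\le\beta\|h\|_2^2\qquad\text{for some }\beta\le1/2 .$$
*Then for every $n\geq1$ there exist a probability measure $\nu\le2\nu^0$ and an initialization $f_0$ such that $0<\chi_1<\infty$ and $\chi_{n+1}\ge\frac12e^{-4\beta n}\chi_1$.*

*Proof.* For small $\delta>0$, let $f_0:=(1+\delta h)f$ and let $\nu$ be the second marginal of $(f_0\otimes g)R_T$. Then $\nu\le2\nu^0$, $g_1=g$, $f_1=f$ and $r_1=1+\delta h$. By Lemma 5.1, all $r_j$ and $k_j$ differ from one by at most $\delta\|h\|_\infty$. For fixed $j$, the density $d\pi_j/d\pi$ therefore tends to one uniformly as $\delta\downarrow0$.

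Let $Q$ be the operator which conditions first on $Y$ and then on $X$ under $\pi$. By Lemma 5.1, $(r_{n+1}-1)/\delta\to Q^nh$ uniformly. The operator $Q$ is self-adjoint and positive semidefinite on $L^2(m)$, and
$$\langle h,Qh\rangle=\|h\|_2^2-\min_{k'}\int(h(x)-k'(y))^2d\pi\ge(1-\beta)\|h\|_2^2.$$
The spectral theorem and Jensen's inequality give
$$\lim_{\delta\downarrow0}\frac{\chi_{n+1}}{\chi_1}=\frac{\|Q^nh\|_2^2}{\|h\|_2^2}\ge(1-\beta)^{2n}\ge e^{-4\beta n}.\qquad∎$$

**Example 5.5** (two Gaussian lines joined at the origin). Let $\mathcal N$ be the standard normal law. Let $(Z_t)$ be the stationary solution of $dZ_t=-Z_t\,dt+\sqrt2\,dW_t$, with transition densities $K_t$ relative to $\mathcal N$. Let $(\ell_t)$ be its local time at zero, normalized as an occupation density relative to $\mathcal N$.

On $\mathcal X:=\{-1,1\}\times\mathbb R$, let the second coordinate be $Z_t$, and let the sign flip at the jumps of an independent unit Poisson process run with the clock $\ell_t$. This process is reversible for $m:=\mathrm{Unif}\otimes\mathcal N$. Writing $h(\pm1,\cdot)=h_0\pm h_1$, its Dirichlet form is (cf. [15, Section 6.1])
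$$\mathcal E(h,h)=\int\big((h_0')^2+(h_1')^2\big)\,d\mathcal N+2h_1(0)^2.$$

Apply the Gaussian Poincaré inequality to $h_0$ and to the odd extensions of $h_1-h_1(0)$ from each half-line. This gives $\operatorname{Var}_m(h)\le2\mathcal E(h,h)$. The Gaussian logarithmic Sobolev inequality on each line gives $\operatorname{Ent}_m(h^2)\le2\mathcal E(h,h)+(\log2)\|h\|_2^2$. By Rothaus's inequality, (LSI) holds with $\alpha=1/4$.

Let $T\le1$ and let $L$ be large. Choose $a$ with $\mathcal N(|z|\ge a)=4e^{-L}$, so that $a^2\ge L$. Let $\nu^0$ be $m$ conditioned on $\{|z|\ge a\}$. Every $\nu\le2\nu^0$ then satisfies $\int\rho_\nu^2\,dm\le e^L$. Let $\pi=(f\otimes g)R_T$ solve (SP) for $(m,\nu^0)$, with $f,g$ the limits of the iteration started at $f_0\equiv1$. By symmetry, $f$ and $g$ depend only on $|z|$.

Let $h=k$ be the sign coordinate. Given $Z$, the probability of a flip is at most $\ell_T$. Hence
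$$\begin{aligned}\int(h(X)-k(Y))^2d\pi&\le4E\big[f(Z_0)\,\ell_T\,g(Z_T)\big]\\&=16\int_0^T\!\!\int_0^\infty\!\!\int_a^\infty f(x)g(y)K_t(x,0)K_{T-t}(0,y)\,\mathcal N(dy)\,\mathcal N(dx)\,dt.\end{aligned}$$
We have $K_t(x,0)K_{T-t}(0,y)=\sqrt{2\pi}\,q_t(x,y)K_T(x,y)$, where $q_t(x,y)$ is the Lebesgue density at zero of $Z_t$ given $Z_0=x$ and $Z_T=y$. This conditional law is normal with mean $A_tx+B_ty$ and variance $2A_tB_t\sinh T$, where
$$A_t:=\frac{\sinh(T-t)}{\sinh T},\qquad B_t:=\frac{\sinh t}{\sinh T}.$$
On the domain of integration, $q_t(x,y)\le q_t(x,a)$. Moreover, $\int f(x)g(y)K_T(x,y)\,\mathcal N(dy)=1$ and $\sqrt{2\pi}\,\mathcal N(dx)\le dx$. The expression above is therefore at most
$$16\int_0^T\!\!\int_0^\infty q_t(x,a)\,dx\,dt\le16\int_0^T\exp\Big(-\frac{a^2B_t}{4A_t\sinh T}\Big)\frac{dt}{A_t}\le\frac{64\sinh^2T}{a^2}.$$
The last step substitutes $\xi=B_t/A_t$, for which $dt/A_t=A_t\sinh T\,d\xi\le\sinh T\,d\xi$. Thus Lemma 5.4 applies with $\beta=CT^2/L$.

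**Example 5.6** (a birth and death chain). Let $N$ be large, $\mathcal X:=\{0,\dots,2N\}$ and $T:=1$. Let the chain jump up at rate $1$ and down at rate $2$ whenever possible. Then $m(x)\propto2^{-x}$, and the spectral gap is $3-2\sqrt2\cos(\pi/(2N+1))\ge1/6$.

To move $j$ steps up, the chain needs at least $j$ attempted upward jumps. Exactly $j$ such attempts and no downward attempt suffice. The same reasoning applies downwards, so whenever the endpoints lie in $\mathcal X$,
$$\frac{e^{-3}}{j!}\le P_1(x,x+j)\le\frac1{j!},\qquad\frac{e^{-3}2^j}{j!}\le P_1(x,x-j)\le\frac{2^j}{j!}.$$
In particular, $\Lambda\le CN\log N$ for $\mu=m$. Furthermore, $P_1(x,2N)/P_1(x,0)$ is within a factor $e^3$ of
$$G(x):=\frac{x!}{2^x(2N-x)!}.$$
The ratio $G(x+1)/G(x)=(x+1)(2N-x)/2$ is at least $N$ for all $x<2N$, and at least $N^2/2$ for $x=N-1$.

Let $g$ be supported on $\{0,2N\}$, let $f:=1/P_1g$ and let $\pi:=(f\otimes g)R_1$. We choose the ratio of the two values of $g$ such that the odds $\pi(2N\,|\,x)/\pi(0\,|\,x)$ are within a factor $e^3$ of $NG(x)/G(N)$. These odds are at least $e^{-3}N$ for $x\ge N$, and at most $2e^3N^{-j}$ for $x=N-j$ with $j\geq1$. Consequently,
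$$\pi(X\ge N,\,Y=0)+\pi(X<N,\,Y=2N)\le\frac{C\,2^{-N}}N .$$

The mass $\kappa:=m(\{N,\dots,2N\})$ is of order $2^{-N}$. Hence the second marginal $\nu^0$ satisfies $\nu^0(2N)\le C2^{-N}\le C\sqrt{m(2N)}$, and every $\nu\le2\nu^0$ has $\int\rho_\nu^2\,dm\le C$. Lemma 5.4 applies with $h:=\mathbf 1_{\{N,\dots,2N\}}-\kappa$, $k:=\mathbf 1_{\{2N\}}-\kappa$ and $\beta=C/N$.
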